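# SHARP DIMENSION BOUNDS FOR OPTIMAL MULTI-COMMODITY FLOWS WITH EUCLIDEAN COST IN CONVEX PLANE DOMAINS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the least dimension of a set which can carry mass of an optimal transportation flow of $n\ge2$ commodities, when the domain is plane and convex, the cost rate is the Euclidean matrix norm, and supply and demand belong to $L_p$. For $4/3\le p\le2$, this Hausdorff dimension is $(5p-6)/(2p-2)$. A rectifiable curve can carry mass if and only if $p<4/3$. The bounds are attained by problems with two commodities whose optimal flow is unique.

**Keywords:** transportation flow problems, gradient constraints, Radon measures, Hausdorff dimension.

**2020 Mathematics Subject Classification:** Primary: 49N60; Secondary: 28A78, 49N15, 49Q22, 90B06.

## 1 Introduction

**a) The flow problem.** Klötzler [10] paired a multidimensional control problem, the deposit problem, with a transportation problem for $n$ commodities. Wagner [14] showed that the flows may be taken to be Radon measures. We study this pair for the Euclidean cost rate. After a change of sign, the deposit problem (P) reads

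$$\int_\Omega f\cdot x\,dt\longrightarrow\text{Max!}\tag{1.1}$$

among Lipschitz functions $x:\Omega\to\mathbb R^n$ with

$$|\nabla x(t)|\le1\quad\text{a.e. on }\Omega.\tag{1.2}$$

The flow problem (D) reads

$$|\nu|(\Omega)\longrightarrow\text{Min!}\tag{2.1}$$

among Radon measures $\nu$ on $\Omega$ with values in $\mathbb R^{n\times2}$ such that

$$\int_\Omega\nabla\zeta:d\nu=\int_\Omega f\cdot\zeta\,dt\qquad\forall\,\zeta\in C^1(\Omega,\mathbb R^n).\tag{2.2}$$

The $k$-th row of $\nu$ is the flow of the $k$-th commodity, and $f_k$ describes its supply and demand. Minimizers of (D) are called *optimal flows*.

*Basic assumptions:*

**(V1):** $\Omega\subset\mathbb R^2$ is compact and convex and has interior points.

**(V2):** Matrices are normed by $|v|=(\sum v_{ij}^2)^{1/2}$, and $|\nu|$ is the corresponding variation measure.

**(V3):** $f\in L_p(\Omega,\mathbb R^n)$ with $p\ge1$, and $\int_\Omega f\,dt=0$.

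**b) Outline and main results of the paper.** The purpose of [14] was to obtain dual variables more regular than Klötzler's. We ask how regular the optimal ones really are.

For one commodity the answer is known: the optimal flow is unique and has a density in $L_p$ whenever $f\in L_p$, $1\le p\le\infty$. See [1], [3], [4], [5], [6] and [11]; dimension estimates for singular data are contained in [4].

For $n\ge2$ the cost rewards commodities for sharing a route, and there is no decomposition into straight transport rays. Katzourakis and Moser [9] studied such flows in connection with variational problems in $L_\infty$. Every feasible flow vanishes on sets of length zero, by Smirnov's decomposition [12]; see [2] for general results of this kind. I know of no better published dimension bound for optimal flows with $n\ge2$.

Put

$$d(p)=3-\frac{p'}2=\frac{5p-6}{2p-2},\qquad \frac1p+\frac1{p'}=1.\tag3$$

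This function increases from $d(4/3)=1$ to $d(2)=2$.

**Theorem 1.1** (Lower bounds). *Assume (V1) – (V3), and let $\nu$ be any optimal flow.*

1) *If $4/3<p\le2$, then $|\nu|(M)=0$ for every Borel set $M$ with $\dim M<d(p)$.*

2) *If $p\ge4/3$, then $|\nu|(M)=0$ for every rectifiable curve $M$.*

3) *If $p\ge2$, then $\nu$ is absolutely continuous.*

**Theorem 1.2** (Sharpness). *Assume (V1), (V2) and $n\ge2$.*

1) *For $4/3\le p<2$ there is an $f$ satisfying (V3) whose optimal flow is unique and gives positive mass to a compact set of dimension $d(p)$.*

2) *There is an $f$ satisfying (V3) for all $p<4/3$ whose optimal flow is unique and gives positive mass to a line segment.*

Thus commodities which are supplied and demanded diffusely can force a route of zero width. Since a measure satisfying the saddle-point conditions of [14, Theorem 1.3] is an optimal flow, Theorem 1.1 also applies to these multipliers. The proof of its first part uses the topology of the plane, and no claim is made for higher dimensions.

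In Section 2 we correct an almost optimal state so that its slope drops near a given set. Integral estimates for the correction prove parts 2) and 3) of Theorem 1.1. In Section 3 we show that the superlevel sets of the associated multiplier consist of almost straight pieces, which cannot cross each other. This gives part 1). Section 4 contains the examples, in which the second commodity acts as a lens on the first.

**c) Notations.** $K_r$ is the closed disc of radius $r$ about the origin. For a set $E$, we write $|E|$, $\chi_E$ and $\dim E$ for its area, characteristic function and Hausdorff dimension. We put $u\wedge v=u_1v_2-u_2v_1$. The letters $c$, $C$ denote positive constants which may change from line to line. In Sections 2 and 3 we assume, after a similarity transformation, that $0\in\Omega\subset K_{1/4}$.

**d) Duality.** By [14, Theorems 1.2 and 3.4], (P) and (D) have the same value, and (P) has a maximizing sequence of smooth functions. Optimal flows exist by weak\* compactness.

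The maximizing sequence can be chosen in $C^\infty(\mathbb R^2,\mathbb R^n)$, with supports in $K_1$ and with $|\nabla x|\le1$ everywhere. To see this, normalize $x(0)=0$. Compose $x$ with the metric projection onto $\Omega$ and with the radial map which replaces $|t|$ by $\min(|t|,(\frac12-|t|)_+)$. Both maps are nonexpansive, so (1.2) is preserved. Finally, mollify.

**e) Plane topology.** We use two standard facts.

(T1) In a parallelogram, a path joining two opposite sides meets every path joining the other two.

(T2) If a compact subset of a rectangle has no connected subset meeting both horizontal sides, then its complement contains a path joining the vertical sides.

## 2 Correction of an almost optimal state

**a) A penalized problem.** Fix an optimal flow $\nu$, a nonempty compact set $M\subset\Omega$, and numbers $0<s\le\varepsilon\le1$ with $s$ sufficiently small. Constants will not depend on $M$, $s$, $\varepsilon$. Put

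$$\gamma=\varepsilon s^2,\qquad\sigma_0=s^{11},\qquad E=\{t\mid\operatorname{dist}(t,M)\le2s\}\subset K_1.$$

Then $\sigma_0\le\gamma^3|E|$. By mollification we find a smooth $g\ge0$ with

$$g=c\gamma\ \text{ on }M,\qquad g+s|\nabla g|+s^2|\Delta g|\le\tfrac12\gamma\chi_E.\tag4$$

Choose $x$ as in Section 1 d) with $\int_\Omega f\cdot x\ge|\nu|(\Omega)-\varepsilon\gamma$. We regard $x$ and $g$ as functions on the torus $\mathbb T=\mathbb R^2/(10\mathbb Z)^2$.

Let $H$ be smooth and convex with $0<H'\le3/\varepsilon$. We require that $H'(\rho)=\rho/\varepsilon$ on $[\varepsilon\sigma_0,2]$ and that $H'$ be constant on $(-\infty,0]$ and on $[3,\infty)$. Let $w$ minimize

$$\int_{\mathbb T}\Big(|w-x|^2+H\big(|\nabla w|^2+g-1\big)\Big)dt.$$

The integrand is smooth, and its Hessian in $\nabla w$ is bounded and uniformly positive. By the regularity theory in two independent variables, $w$ is smooth; see [7]. We abbreviate

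$$z=x-w,\qquad\rho=|\nabla w|^2+g-1,\qquad\sigma=H'(\rho),$$

$$A=\nabla w^T\nabla w,\qquad V=|\nabla^2w|^2,\qquad X\phi=\nabla w\,\nabla\phi\in\mathbb R^n.$$

The Euler equation gives

$$z=-\operatorname{div}(\sigma\nabla w),\qquad|z|^2\le2|X\sigma|^2+4\sigma^2V.\tag5$$

We differentiate it and multiply by $\nabla w$, a device used for $n=1$ in [5] and [3]:

$$\nabla w:\nabla z=-\operatorname{div}(A\nabla\sigma)-\tfrac12\sigma\Delta|\nabla w|^2+\sigma V.$$

Since $2\nabla w:\nabla z=|\nabla x|^2-|\nabla w|^2-|\nabla z|^2$, it follows that

$$-\operatorname{div}(A\nabla\sigma)-\tfrac12\sigma\Delta\rho+\sigma V+\tfrac12|\nabla z|^2=\tfrac12\big(|\nabla x|^2-1+g-\rho-\sigma\Delta g\big).\tag6$$

**b) Estimates.**

**Lemma 2.1.** *We have $|\nabla w|^2\le3$ and $\sigma\le11\gamma$. The set $\{\sigma>\sigma_0\}$ lies in $K_2$, and on it $\rho=\varepsilon\sigma$ and $|\nabla w|^2\ge\frac12$. Moreover,*

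$$|\nu|(M)\le\frac C\gamma\Big|\int_\Omega f\cdot z\,dt\Big|+C\varepsilon.\tag7$$

**Proof.** At a maximum of $\rho$ the left side of (6) is nonnegative. There $\rho\le g+\sigma|\Delta g|\le2$. Hence $|\nabla w|^2\le3$ everywhere. On $\{\sigma>\sigma_0\}$ we obtain $\rho=\varepsilon\sigma$ and $|\nabla w|^2\ge1-g\ge\frac12$.

Let $\Psi\le10$ be the square of a smooth function supported in $K_2$, with $\Psi=10-|t|^2$ on $K_1$. Suppose that the maximum of $\sigma-\gamma\Psi$ exceeds $\sigma_0$. Since $|\operatorname{div}A|\le3|\nabla w|\sqrt V$, the left side of (6) at the maximum point is at least

$$\gamma\Big(-A:\nabla^2\Psi-\tfrac12\rho\,\Delta\Psi-3|\nabla w|\,|\nabla\Psi|\sqrt V+\Psi V\Big).$$

In $K_1$ this is at least $\gamma|\nabla w|^2\ge\gamma/2$, while the right side of (6) is at most $\gamma/4$. Outside $K_1$ it is at least $-C\gamma$, because $|\nabla\Psi|^2\le C\Psi$, while the right side is at most $-\frac12$. Both cases are impossible, so $\sigma\le\sigma_0+\gamma\Psi$.

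In particular, $\rho\le11\varepsilon\gamma$. Testing (2.2) with $w$, we find

$$\int_\Omega f\cdot z+\varepsilon\gamma\ \ge\int_\Omega(1-|\nabla w|)\,d|\nu|\ \ge\ \tfrac12\int_\Omega(g-\rho)\,d|\nu|.$$

Together with (4), this gives (7). ∎

The numbers $\lambda=2^j\sigma_0\le6\gamma$, $j\ge1$, will be called *levels*. The torus is the union of the *layers*

$$Y_0=\{\sigma\le4\sigma_0\},\qquad Y_\lambda=\{2\lambda<\sigma\le4\lambda\}.$$

**Lemma 2.2.** *If $\theta>\sigma_0$ is a regular value of $\sigma$ and $D$ is a component of $\{\sigma>\theta\}$, then*

$$\varepsilon\theta\int_{\partial D}|\nabla\sigma|+\int_D\Big(\frac{\theta|X\sigma|^2}{\sigma^2}+\varepsilon|\nabla\sigma|^2+\sigma V+\varepsilon\sigma+|\nabla z|^2\Big)\le2\gamma|E\cap D|.\tag8$$

*Furthermore,*

$$\int_{Y_\lambda}|z|^2\le C\lambda\gamma|E|,\qquad\int_{Y_0}|z|^2\le C\sigma_0,\tag9$$

$$\int_{\mathbb T}|z|^2\le C\gamma^2|E|,\qquad\int_{\{|z|>\gamma\}}|\nabla z|^2\le C\gamma|E|.\tag{10}$$

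**Proof.** On $D$, (4) and (6) imply

$$-\operatorname{div}\big(A\nabla\sigma+\tfrac12\varepsilon\sigma\nabla\sigma\big)+\tfrac12\varepsilon|\nabla\sigma|^2+\sigma V+\tfrac14\varepsilon\sigma+\tfrac12|\nabla z|^2\le\tfrac14\gamma\chi_E.$$

Multiply by $2-\theta/\sigma\in[1,2]$ and integrate over $D$. The outer normal is $-\nabla\sigma/|\nabla\sigma|$, so (8) follows. With a regular value $\theta\in(\lambda,2\lambda)$, (5) and (8) give the first part of (9).

Next, multiply (6) by $\min(\sigma,4\sigma_0)$ and integrate over $\mathbb T$. The term containing $\Delta\rho$ makes a nonnegative contribution, since $\sigma$ is a nondecreasing function of $\rho$. The right side of (6) is bounded. Thus $\int_{Y_0}(|X\sigma|^2+\sigma^2V)\le C\sigma_0$, which completes (9).

Summation over the layers gives the first part of (10). For the second, use (8) outside $Y_0$. On $Y_0$, use $|\nabla z|\le3$ and $|Y_0\cap\{|z|>\gamma\}|\le C\sigma_0/\gamma^2\le C\gamma|E|$. ∎

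**c) Proof of Theorem 1.1, 2) and 3).** If $M$ is a compact null set, then $|E|\to0$ as $s\to0$. By (10), $z/\gamma\to0$ in $L_2$. For $f\in L_2$, (7) therefore gives $|\nu|(M)\le C\varepsilon$ for every $\varepsilon$. This proves 3).

If $M$ is a compact subset of a rectifiable curve, then $|E|\le C_Ms$. Apply Ladyzhenskaya's inequality $\|y\|_4^4\le C\|y\|_2^2(\|y\|_2^2+\|\nabla y\|_2^2)$ to $y=(|z|-\gamma)_+$. By (10),

$$\|z/\gamma\|_4^4\le C|E|+C|E|^2/\gamma\le C_M'/\varepsilon.$$

For fixed $\varepsilon$, it follows that $z/\gamma\to0$ weakly in $L_4$. For $f\in L_{4/3}$, (7) again gives $|\nu|(M)\le C\varepsilon$. This proves 2). ∎

## 3 The dimension bound

Fix $0<\beta<1$ and $\delta>0$. Throughout parts a) – c) we assume

$$|E\cap S|\le C_0\,s^\beta R^{1-\beta}\quad\text{for every strip }S\text{ of width }R>0.\tag{11}$$

In particular, $|E|\le Cs^\beta$. Constants may now depend on $\beta$, $\delta$ and $C_0$.

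**a) Straightness of the superlevel sets.** Fix a level $\lambda$ and an integer $I\ge29/\delta$. Choose regular values $\lambda<\theta_0<\dots<\theta_I<\frac32\lambda$ with gaps of at least $\lambda/(4I)$. For $D\subset K_2$ put

$$W(D)=s^2|E\cap D|/\lambda.$$

A *pair* $(D,D')$ of index $i$ consists of a component $D$ of $\{\sigma>\theta_{i-1}\}$ and a component $D'\subset D$ of $\{\sigma>\theta_i\}$. There are finitely many pairs, and we regard their members as subsets of $\mathbb R^2$. To each pair we attach $W=W(D)$, the diameter $\ell\le4$ of $D'$, and a unit vector $e$ parallel to a diameter of $\overline{D'}$.

On $D$ we have $\big|\nabla|\nabla w|^2\big|\le\varepsilon|\nabla\sigma|+\varepsilon s\chi_E$. Hence (5) and (8) yield

$$\int_D\Big(1+V+\frac{|\nabla\sigma|\,\big|\nabla|\nabla w|^2\big|}\lambda\Big)+\int_{D\cap\{\sigma\le4\lambda\}}\frac{|X\sigma|^2+|z|^2}{\lambda^2}\le CW.\tag{12}$$

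**Lemma 3.1.** *Given a pair and a rectangle $Q$, there is a regular value $\theta$ between $\theta_{i-1}$ and $\frac12(\theta_{i-1}+\theta_i)$ with the following property. Let $D''$ be the component of $\{\sigma>\theta\}$ containing $D'$, let $\Gamma$ be its outer boundary curve, and let $G$ be the domain enclosed by $\Gamma$. Then $G$ lies in a strip of width $CW$, and*

$$|e\wedge(t'-t'')|\le C\sqrt{W|Q|}+CW\operatorname{diam}Q/\ell\tag{13}$$

*whenever $t'$ and $t''$ are joined by an arc of $\Gamma\cap Q$.*

**Proof.** At a point of a regular level curve, let $T$ and $N$ be the unit tangent and normal. We keep them fixed when differentiating, and denote derivatives by subscripts. Then $|X\sigma|=|\nabla\sigma|\,|w_N|$. The tangential derivatives of the entries of $A$ are

$$\partial_T|w_N|^2=2w_N\cdot w_{NT},\qquad\partial_T|w_T|^2=\partial_T|\nabla w|^2-2w_N\cdot w_{NT},$$

$$\partial_T(w_T\cdot w_N)=w_N\cdot(w_{TT}-w_{NN})+\tfrac12\partial_N|\nabla w|^2.$$

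Consequently,

$$|\partial_TA|\le C|w_N|\sqrt V+C\big|\nabla|\nabla w|^2\big|.$$

By the coarea formula, the Cauchy–Schwarz inequality and (12), we can choose $\theta$ so that

$$\int_\Gamma\big(|w_N|+|\partial_TA|\big)\le CW,\qquad\int_{\Gamma\cap Q}|w_N|\le C\sqrt{W|Q|}.\tag{14}$$

Let $A_0$ be the value of $A$ at some point of $\Gamma$. Its largest eigenvalue is at least $\frac14$; let $e_0$ be a corresponding unit eigenvector. Along an arc $\Gamma'\subset\Gamma$ from $t''$ to $t'$,

$$A_0e_0\wedge(t'-t'')=\int_{\Gamma'}Ae_0\wedge dt+\int_{\Gamma'}(A_0-A)e_0\wedge dt.$$

In the first integral we use $|Ae_0\cdot N|\le C|w_N|$. In the second we integrate by parts and use (14). The result is

$$|e_0\wedge(t'-t'')|\le C\int_{\Gamma'}|w_N|+CW\operatorname{diam}\Gamma'.\tag{15}$$

Thus $\Gamma$, and with it $G$, lies in a strip of width $CW$ parallel to $e_0$. Since $D'\subset G$, we have $|e\wedge e_0|\le CW/\ell$. Now (13) follows from (14) and (15). ∎

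**b) Components which meet the same disc.** Let $K$ be a disc of radius $r$.

**Lemma 3.2.** *There is $c_0>0$ with the following property. Let $(D,D')$ be a pair, and suppose that*

$$8r\le L\le c_0\,\ell\,|D'\cap K|/(rW).$$

*In coordinates with origin at the centre of $K$ and first axis $e$, let $Q=[-L,L]\times[-3r,3r]$. Take $G$ from Lemma 3.1. Then $G\cap Q$ contains a path joining the vertical sides of $Q$.*

**Proof.** Suppose that there is no such path. For small $c_0$, (13) shows that every arc of $\Gamma\cap Q$ has height less than $r$. By (T2), each of the two rectangles $Q\cap\{\pm t_2\ge r\}$ contains a path which joins its vertical sides and avoids $\Gamma$. These paths must lie outside $G$. By (T1), every component of $G\cap Q$ meeting $K$ therefore misses both horizontal sides of $Q$. It also misses at least one vertical side.

Let $U$ be the union of those components which meet $K$ and miss the right side. Put

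$$\phi=\min\Big(1,\frac{\sigma-\theta}{\theta_i-\theta}\Big)\ \text{ on }D''\cap U,\qquad\phi=0\ \text{ elsewhere in }Q.$$

This function is Lipschitz on $Q$ and vanishes on three sides. By (12), $|\operatorname{div}(\phi^2A)|\le\phi h$ with $\|h\|_2^2\le CW$. Hence every Lipschitz vector field $\xi$ vanishing on the left side satisfies

$$\int_Q\phi^2A:\nabla\xi\le\int_Q|\xi|\,\phi h.\tag{16}$$

First take $\xi=\psi(t)(t-t^*)$, where $t^*=(-L,0)$ and $\psi=(1-3r/|t-t^*|)_+$. Then $\nabla\xi\ge\psi\,\mathrm{Id}$ and $|\xi|\le CL\psi$. Since $\operatorname{tr}A\ge\frac12$ on $D$, (16) gives $\int\psi\phi^2\le CL^2W$. As $\psi\ge\frac12$ on $K_{L/4}$,

$$\int_{Q\cap K_{L/4}}\phi^2\le CL^2W.$$

Next take $\xi=\eta(t)\,t/\max(|t|,r)$. Here $0\le\eta\le1$ is supported in $K_{L/4}$, equals $1$ on $K_{L/8}$, and satisfies $|\nabla\eta|\le C/L$. The derivative of $t/\max(|t|,r)$ is positive semidefinite and equals $r^{-1}\mathrm{Id}$ on $K$. Therefore

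$$\frac1r\int_K\phi^2\le C\int_{Q\cap K_{L/4}}\Big(\phi h+\frac{\phi^2}L\Big)\le CLW.$$

The components which miss the left side are treated in the same way. Since $\phi=1$ on $D'\cap U$, we obtain $|D'\cap K|\le CrLW\le Cc_0|D'\cap K|$. For small $c_0$ this is a contradiction. ∎

**Lemma 3.3.** *Let $R>0$. The sets $D'$ of all pairs with $r^2W\le R\,|D'\cap K|$ lie in a single strip of width $C(R+r)$.*

**Proof.** All these sets meet $K$, and their pairs have $W\le\pi R$. For two such pairs with $\ell_1\le\ell_2$ we claim that

$$|e_1\wedge e_2|\le CR/\ell_1.\tag{17}$$

Put $L=c_0\ell_1r/R$. The claim holds if $|e_1\wedge e_2|\le100\,r/L$. Otherwise $L>8r$, and Lemma 3.2 provides paths in $G_1\cap Q_1$ and $G_2\cap Q_2$. They traverse the parallelogram $Q_1\cap Q_2$ between different pairs of opposite sides, so they meet by (T1).

The level curves $\Gamma_1$ and $\Gamma_2$ are equal or disjoint. Hence one of the domains $G_1$, $G_2$ contains the other. By Lemma 3.1, $D_1'$ and $D_2'$ then lie in a common strip of width $CR$, and (17) follows.

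The set $D_1'$ lies in a strip of width $CR$. By (17), the angle between this strip and $e_2$ is at most $CR/\ell_1$. Thus $|e_2\wedge(t'-t'')|\le CR$ for all $t',t''\in D_1'$. It remains to choose the second pair with maximal diameter. ∎

**Lemma 3.4.** *Put $W_0=(s^{2+\beta-\delta}/\lambda)^{1/\beta}$. Let $k\ge s^{3/2}$ and $0<\vartheta\le1$. If the set $Z=K\cap Y_\lambda\cap\{|z|>k\}$ has area at least $\vartheta r^2$, then*

$$k^2r^2\le C\vartheta^{-1/\beta}\lambda^2W_0.$$

**Proof. Step 1. Choice of pairs.** Let $t\in Z$, and let $D_i$ be the component of $\{\sigma>\theta_i\}$ containing $t$. We bound $|D_I|$ from below by the isoperimetric argument of [13]. Put $v(\theta)=|D_I\cap\{\sigma>\theta\}|$. For regular $\theta\in(\theta_I,2\lambda)$ we have $v(\theta)>0$, and the boundary term in (8) gives

$$4\pi v(\theta)\le-v'(\theta)\int_{D_I\cap\{\sigma=\theta\}}|\nabla\sigma|\le-v'(\theta)\,\frac{2s^2}\lambda\,v(\theta).$$

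Hence $|D_I|\ge\pi\lambda^2/s^2$. By (8), $W(D_I)\ge\frac12|D_I|\ge\lambda^2/s^2$. Since $W(D_0)\le\pi s^2/\lambda$ and $\lambda\ge2s^{11}$, we get $W(D_0)\le s^{-29}W(D_I)$. So $t$ lies in $D'$ for some pair with

$$W(D)\le s^{-\delta}W(D').\tag{18}$$

Consequently there is an index $i$ such that the sets $D'$ of the pairs of index $i$ satisfying (18) cover a part of $Z$ of area at least $\vartheta r^2/I$. We keep those of these pairs for which $|Z\cap D'|>0$. Their sets $D'$ are disjoint.

**Step 2. Counting.** Attach to each pair the number $\kappa=r^2W/|Z\cap D'|$. By (12), $k^2|Z\cap D'|\le C\lambda^2W$, so that

$$\kappa\ge R_0:=c\,k^2r^2/\lambda^2.$$

If $R_0<r$, then $R_0<r\le C\lambda^2/k^2\le Cs\le CW_0$, because $\lambda\le6s^2$. In this case we are done.

Suppose that $R_0\ge r$. For $R\ge R_0$, Lemma 3.3, (18) and (11) give

$$\sum_{\kappa\le R}W\le CW_0^\beta R^{1-\beta},\qquad\text{hence}\qquad\sum_{R/2<\kappa\le R}|Z\cap D'|\le Cr^2(W_0/R)^\beta.$$

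Summation over $R=2^jR_0$, $j\ge0$, yields $\vartheta\le C(W_0/R_0)^\beta$. This is the assertion. ∎

**c) Higher integrability of the correction.**

**Theorem 3.5.** *Assume (11), and put $q=2+2\beta$. Then $\|z\|_q\le Cs^{2-\delta}$.*

**Proof.** By (10), the set $\{|z|\le2s^{3/2}\}$ contributes at most $Cs^{3\beta}s^{4+\beta}=Cs^{2q}$ to $\int|z|^q$.

Put $J=\log(1/s)$ and $Z_k=\{|z|>k\}$ for $k=2^js^{3/2}$, $j\ge0$. Since $z$ has mean zero and $|\nabla z|\le3$, we have $|z|\le C$. Thus at most $CJ$ of the sets $Z_k$ are nonempty. There are also at most $CJ$ layers.

Fix $k$. By (10), $|Z_k|\le Cs$. Hence every point of $Z_{2k}$ is the centre of a disc $K$ of radius $r<1$ with $|Z_k\cap K|=\frac12|K|$. Poincaré's inequality for $(|z|-k)_+$ gives

$$k^2|Z_{2k}\cap K|\le Cr^2\int_{K\cap Z_k}|\nabla z|^2.\tag{19}$$

By Besicovitch's theorem, a subfamily of bounded overlap covers $Z_{2k}$. Assign each of its discs to a layer which contains a part of $Z_k\cap K$ of area at least $cr^2/J$. Let $m_\lambda$ be the area of the part of $Z_{2k}$ covered by the discs assigned to $Y_\lambda$, and define $m_0$ likewise.

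From (9) we obtain $k^qm_0\le CJ\sigma_0\le Cs^{2q}$ and

$$k^2m_\lambda\le CJ\lambda\,\gamma|E|.$$

On the other hand, (19), Lemma 3.4 and (10) give

$$k^4m_\lambda\le CJ^{1/\beta}\lambda^2W_0\,\gamma|E|.$$

We take the geometric mean with weights $1-\beta$ and $\beta$:

$$k^qm_\lambda\le CJ^2\lambda^\beta s^{2+\beta-\delta}\gamma|E|\le CJ^2s^{2q-\delta}.$$

Summation over the layers and over $k$ gives $\int|z|^q\le CJ^4s^{2q-\delta}\le Cs^{q(2-\delta)}$. ∎

**d) Proof of Theorem 1.1, 1).** By inner regularity, it suffices to treat a compact set $M^*\subset\Omega$ with $\dim M^*<d(p)$. Choose $\beta\in(0,1)$ with

$$\dim M^*<2-\beta<d(p).$$

Then $2\le p'<q=2+2\beta$, so $1/p'=\tau/2+(1-\tau)/q$ for some $\tau\in(0,1]$. Put $\delta=\tau\beta/6$ and $\varepsilon=s^\delta$. Whenever (11) holds, (10) and Theorem 3.5 give

$$\|z\|_{p'}\le\|z\|_2^\tau\|z\|_q^{1-\tau}\le Cs^{2+\tau\beta/2-\delta}=Cs^{2+2\delta}.$$

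By (7), it follows that

$$|\nu|(M)\le Cs^\delta.\tag{20}$$

We now use a covering of the kind employed by Katz and Tao [8]. Given $\eta>0$, cover $M^*$ by finitely many closed dyadic squares with $\sum(\text{side})^{2-\beta}<\eta^{2-\beta}$. If a dyadic square of side $R$ contains more than $(R/s)^{2-\beta}$ members of side $s$, replace them by that square. This lowers both the sum and the number of squares, so the procedure terminates. All sides remain less than $\eta$.

For each dyadic $s$, let $M$ be the part of $M^*$ covered by the squares of side $s$. For $s\le R\le2$, the part of a strip of width $R$ in $K_1$ is covered by $C/R$ dyadic squares of side comparable to $R$. Each contains a part of $E$ of area at most $C(R/s)^{2-\beta}s^2$. This proves (11) with an absolute constant for these $R$, and hence for $R>2$. For $R<s$, (11) is trivial.

Summing (20) over the dyadic numbers $s<\eta$, we obtain $|\nu|(M^*)\le C\eta^\delta$. Let $\eta\to0$. ∎

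## 4 Optimal flows of minimal dimension

The notation of Sections 2 and 3 is no longer in force. We construct a state $x$ and a density $\mu$ with $|\nabla x|\le1$ everywhere and $|\nabla x|=1$ on $\operatorname{supp}\mu$, and then put $f=-\operatorname{div}(\mu\nabla x)$. In the equation $|\nabla x_1|^2=1-|\nabla x_2|^2$, the second component acts as a refracting medium for the first.

**a) A lens.** Let $\Pi=[-2,2]\times[0,1]$, with coordinates $(\xi,\eta)$. For a small parameter $h$ put $\Theta(v)=2v_1+h|v|^2$. The map $(\xi+ha,\sqrt h\,b)$ has squared gradient norm

$$1+h\big(\Theta(\nabla a)+|\nabla b|^2\big).$$

**Lemma 4.1.** *Let $J\subset(0,1)$ be a compact interval. Let $a^\pm(\xi,\eta;h)$ be smooth near $\Pi\times\{0\}$, with $\Theta(\nabla a^\pm)=0$. Suppose that $a^--a^+=P(\eta)$ for $h=0$, where $P>0$ on $[0,1]$ and $P'\ne0$ on $J$.*

*Then for small $h>0$ there are $a,b\in C^\infty(\Pi)$, bounded in $C^2$ uniformly in $h$, such that $(a,b)=(a^\pm,0)$ near $\xi=\pm2$ and*

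$$\Theta(\nabla a)+|\nabla b|^2\le0,\quad\text{with equality for }\eta\in J.\tag{21}$$

**Proof. Step 1. The shape of the lens.** After a reflection, we may assume $P'>0$ on a compact interval $J'\subset(0,1)$ containing $J$ in its interior. Choose smooth nonzero functions $0\le v_1,v_2\le1$ supported in $J'$, with the support of $v_2$ to the right of that of $v_1$. We require that $\{v_1=1\}$ be an interval $[\eta_1,\eta_2]$ containing $J$ in its interior. Fix $\eta_3>\eta_2$ with $v_1>0$ on $[\eta_1,\eta_3]$.

Let $B(\xi)$ be a smooth even function supported in $[-3l,3l]$, with $\xi B'<0$ for $0<|\xi|<3l$ and $\int B'^2=2$. Put $2\tau^2=\int B^2$. We take $l<\frac12$ so small that $\int v_2>\pi\tau/2$.

For $\kappa\in[0,1]$ put $v=v_1-\kappa v_2$ and solve

$$\tau R'=v\sqrt{P-R^2},\qquad R(0)=0.$$

The substitution $R=\sqrt P\sin\psi$ turns this into $\psi'=v/\tau-(P'/2P)\tan\psi$. Since $P'>0$ on $J'$, the solution is smooth and $R^2<P$. We have $R(1)>0$ for $\kappa=0$ and $R(1)<0$ for $\kappa=1$. Choose $\kappa$ with $R(1)=0$. Then $R$ has compact support in $(0,1)$, and $R,R'>0$ on $[\eta_1,\eta_3]$. The function

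$$P_0:=P-R^2-\tau^2R'^2=(1-v^2)(P-R^2)$$

is nonnegative, vanishes on $[\eta_1,\eta_2]$, and is positive on $(\eta_2,\eta_3]$.

**Step 2. The function $a$.** Put $b_1=(1-\sqrt h)^{1/2}R(\eta)B(\xi)$. Let $\tilde a^\pm$ be the solution of $\Theta(\nabla\tilde a^\pm)+|\nabla b_1|^2=0$ which agrees with $a^\pm$ near $\xi=\pm2$. For $h=0$ this equation reads $2\tilde a_\xi=-|\nabla b_1|^2$. For small $h$, the method of characteristics therefore gives smooth solutions on $\Pi$, bounded in every $C^k$, and

$$\tilde a^--\tilde a^+=P-\tfrac12\int|\nabla b_1|^2d\xi+O(h)=(1-\sqrt h)P_0+\sqrt h\,P+O(h)>0.$$

The error estimate holds in every $C^k$.

Let $\chi(\xi)$ be smooth and decrease from $1$ to $0$, with $\chi'<0$ exactly on $(-l,l)$. Put $a=\chi\tilde a^-+(1-\chi)\tilde a^+$. Since $\Theta$ is convex and $\partial_1\Theta=2+O(h)$ on bounded sets, the slack satisfies

$$S:=-\Theta(\nabla a)-|\nabla b_1|^2\ \ge\ |\chi'|\,(\tilde a^--\tilde a^+)\ \ge\ 0.$$

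It vanishes for $|\xi|\ge l$. As $h\to0$, it tends to $2|\chi'|P_0$ in $C^\infty$.

**Step 3. Removal of the slack on $J$.** Take $\vartheta\in C_c^\infty(\eta_1,\eta_2)$ with $0\le\vartheta\le1$ and $\vartheta=1$ on $J$. Then $\vartheta S\to0$ in $C^\infty$. On $\Pi'=[-2l,2l]\times[\eta_1,\eta_3]$ consider the equation

$$|\nabla b_2|^2=|\nabla b_1|^2+\vartheta(\eta)S.$$

Without the last term it has the solution $b_1$, whose characteristics are the gradient lines of $RB$. These enter $\Pi'$ transversally through the bottom and the vertical sides, and leave transversally through the top. Off the axis $\xi=0$, the value $|\xi|$ decreases strictly along them.

The perturbation $\vartheta S$ vanishes near the three entry sides. By smooth dependence of the characteristics, for small $h$ there is a smooth solution $b_2$ which equals $b_1$ near these sides, and $b_2-b_1\to0$ in $C^\infty$. Moreover, $b_2=b_1$ at every point whose backward gradient line misses $[-l,l]\times\operatorname{supp}\vartheta$. Thus for $\eta\ge\eta_2$ the difference is supported in $|\xi|\le l'$, with $l'<l$ independent of $h$.

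On $[-l',l']\times[\frac12(\eta_2+\eta_3),\eta_3]$ we have $S\ge c>0$. There we can cut off $b_2-b_1$ by a fixed function of $\eta$ and still keep $|\nabla b|^2\le|\nabla b_1|^2+S$. Extended by $b_1$ outside $\Pi'$, the resulting function $b$ satisfies (21). ∎

**b) Halving the width of a beam.** We write $[\Phi]_s=\sup|\Phi|+s\sup|\Phi'|$.

**Lemma 4.2.** *For every compact interval $J_0\subset(0,1)$ there are $h_0,C>0$ with the following property. If $0<s\le h_0L$, then there is a smooth $x:\mathbb R\times[0,s]\to\mathbb R^2$ with $|\nabla x|\le1$, $\partial_1x_1\ge\frac12$ and*

$$x=(t_1,0)\ \text{ for }t_1\le-2s,\qquad x=(t_1-2s^2/L,0)\ \text{ for }t_1\ge L+2s.$$

*For every smooth $\Phi\ge0$ supported in $sJ_0$ there is a smooth $\mu\ge0$, supported in $\mathbb R\times(0,s)$, such that:*

1) *$|\nabla x|=1$ on $\operatorname{supp}\mu$, and $\int\mu\,dt_2\le2\int\Phi$;*

2) *$\mu=\Phi(t_2)$ for $t_1\le-2s$, and $\mu=2\Phi(2t_2)$ for $t_1\ge L+2s$;*

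3) *$\int|\operatorname{div}(\mu\nabla x)|^p\le C[\Phi]_s^p\,(sL)^{-p/2}s^2$ for $1\le p\le2$.*

**Proof.** Put $h=s/L$. For $2s\le t_1\le L-2s$ let $x=(\varphi,0)$, where

$$\varphi(t)=2L-sh-\sqrt{(2L-t_1)^2+t_2^2}.$$

We fill the two remaining rectangles by Lemma 4.1, with an interval $J$ containing $J_0\cup\frac12J_0$ in its interior. In both we write $x=(t_1+sh\,a,\ s\sqrt h\,b)$.

In the first rectangle, $t=(s\xi,s\eta)$. For $h=0$ the adjacent states give $a^-=0$ and $a^+=-1-\eta^2/4$, so $P=1+\eta^2/4$. In the second, $t=(L+s\xi,s\eta)$. They give $a^-=-1-\eta^2/2$ and $a^+=-2$, so $P=1-\eta^2/2$. Lemma 4.1 applies in both cases.

Choose a smooth $\omega(t_1)$ with $|\omega'|\le1/L$ which equals $1$ before the first rectangle, $1-t_1/(2L)$ between the two, and $\frac12$ after the second. Put

$$\mu=\frac{\Phi(t_2/\omega)}{\omega\,\partial_1x_1}.$$

Then 1) and 2) hold for small $h$. Outside the rectangles we have $\nabla x_2=0$ and $\nabla x_1=\partial_1x_1\,(1,t_2\omega'/\omega)$, so $\operatorname{div}(\mu\nabla x)=0$ there. Inside them, the $C^2$ bounds for $a$ and $b$ give $|\operatorname{div}(\mu\nabla x)|\le C[\Phi]_s\sqrt h/s$. Their total area is $8s^2$, and 3) follows. ∎

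We call this configuration a *block* of size $s$ and length $L$. Blocks can be placed one after another along the $t_1$-axis, with suitable constants added to $x_1$. The outgoing profile of a block is supported in $\frac s2J_0$, and $[2\Phi(2\,\cdot)]_{s/2}=2[\Phi]_s$. So it can enter a block of size $s/2$, with the same constants $h_0$ and $C$.

**c) Proof of Theorem 1.2.** Steps 1 and 2 give the two constructions in the half-plane $t_1<0$. In both, we put $x=(t_1,0)$ and $\mu=\chi(t_1)\Phi_1(t_2)$ for $t_1\le-1$. Here $\Phi_1\ge0$ is smooth with integral $1$, and $\chi$ rises smoothly from $0$ to $1$ within $(-2,-1)$. Components beyond the second are zero.

**Step 1. Concentration on a point.** Let $\Phi_1$ be supported in $[s_0/3,2s_0/3]$, with $s_0$ small. For $j\ge0$, place a block of size $s_j=2^{-j}s_0$ and length $\frac14(j+2)^{-2}$ in the interval $(-\frac1{j+1},-\frac1{j+2})$. Extend its state to all $t_2$ by composition with $t_2\mapsto\min(s_j,|t_2|)$, which preserves (1.2). Extend its density by zero.

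The profiles converge weakly to the Dirac measure $\pi$ at $0$. For $p<4/3$, Lemma 4.2 gives

$$\int|f|^p\le C+C\sum_j(j+2)^p\,2^{j(3p/2-2)}<\infty.$$

**Step 2. Concentration on a Cantor set.** Let $4/3\le p<2$ and $\beta=p'/2-1\in(0,1]$. Choose positive numbers $\beta_k<\beta$ tending to $\beta$, and let $\Phi_1$ be supported in $[0,1]$. Stage $k\ge1$ occupies the interval $(-\frac1k,-\frac1{k+1})$ and transforms a smooth profile $\Phi_k$ into $\Phi_{k+1}$. For a large integer $N$, to be chosen last, put

$$s_0=2^{-N(1-\beta_k)/\beta_k},\qquad s_j=2^{-j}s_0,\qquad\varrho(t_2)=\operatorname{dist}(t_2,2s_0\mathbb Z).$$

In the first half of the interval we keep $x$ affine and interpolate smoothly from $\Phi_k$ to $\Phi_k\,\psi_k(\varrho/s_0)$. Here $\psi_k\in C_c^\infty(0,1)$ and $0\le\psi_k\le1$. We take $\int_0^1(1-\psi_k)$ so small that, for every $N$, both the lost flux and the contribution to $\int|f|^p$ are at most $2^{-k-1}$.

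In the second half we place $N$ blocks of sizes $s_0,\dots,s_{N-1}$ and of length $c_k/N$. This is possible for large $N$. The state of the $j$-th block is composed with $t_2\mapsto\min(s_j,\varrho(t_2))$. This produces a translated or reflected copy on each side of every point of $2s_0\mathbb Z$. In each copy we use the density belonging to its own incoming profile.

At most $C/s_0$ copies carry flux, and their profiles satisfy $[\Phi]_{s_j}\le C_k2^j$, with $C_k$ independent of $N$. Since $\beta(p-1)=1-p/2$ and $2^js_j^{\beta_k}\le1$ for $j\le N$, the blocks contribute at most

$$C_kN\sum_{j<N}\big(2^js_j^\beta\big)^{p-1}\le C_kN^2s_0^{(\beta-\beta_k)(p-1)}$$

to $\int|f|^p$. This tends to zero as $N\to\infty$. Write $r_k=s_0$ and $r_k'=s_N$, so that $r_k=(r_k')^{1-\beta_k}$, and put $r_0'=1$. We choose $N$ so that the contribution is at most $2^{-k}$ and $r_k\le\frac12r_{k-1}'$. Then $f\in L_p$.

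Stage $k$ removes at most $2^{-k-1}$ of the flux and moves the rest by at most $r_k$. Hence the profiles converge weakly to a measure $\pi$ on $[-1,2]$ of mass at least $\frac12$. Its support lies within distance $2r_k'$ of $2r_k\mathbb Z$. Thus $[0,1]\times\operatorname{supp}\pi$ is covered by $C(r_k')^{\beta_k-2}$ squares of side $r_k'$, and

$$\dim\big([0,1]\times\operatorname{supp}\pi\big)\le2-\beta=d(p).\tag{22}$$

**Step 3. Completion and optimality.** In both constructions, $x$ extends continuously to the line $t_1=0$ and is constant there. Subtract this constant. Put $x=(t_1,0)$ for $0\le t_1\le1$, and for $t_1>1$ put

$$x(t)=(1,0)-x(1-t_1,t_2),\qquad\mu(t)=\mu(1-t_1,t_2).$$

Outside the strip $0\le t_1\le1$ let $\nu^o=\mu\nabla x\,dt$ and $f=-\operatorname{div}(\mu\nabla x)$. Inside it, let both vanish. Let $\nu^s$ be the measure whose only nonzero entry is $\nu^s_{11}=dt_1\otimes\pi$ on the strip. Then $\nu=\nu^o+\nu^s$ has finite mass and compact support.

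Integrate by parts up to vertical lines between consecutive blocks or stages, and let these lines tend to $t_1=0$ and $t_1=1$. In the limit, the boundary terms cancel the contribution of $\nu^s$. This proves (2.2), and in particular $\int f=0$.

The same computation applies to $\zeta=x$, because $x$ is continuous everywhere and smooth near $\operatorname{supp}\mu$ outside the strip. It gives $\int f\cdot x=|\nu|(\mathbb R^2)$. Testing with mollifications of $x$ shows that no feasible flow has smaller mass. After a similarity transformation, the support of $\nu$ lies in the interior of $\Omega$, so $\nu$ is optimal for (D).

**Step 4. Uniqueness.** Let $\tilde\nu$ be any optimal flow. Let $O$ be the open set of points outside the strip near which $x$ is smooth with $\partial_1x_1>0$. Testing (2.2) with mollifications of $x$ and applying Fatou's lemma, we find $\tilde\nu=\nabla x\,|\tilde\nu|$ on $O$. So the signed measure $m=|\tilde\nu|-\mu\,dt$ satisfies $\operatorname{div}(m\nabla x_1)=0$ in $O$. It is therefore invariant under the local flow of $\nabla x_1$.

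Follow this flow backwards from a point of $\operatorname{supp}\mu$ with $t_1<0$. Since $\partial_1x_1\ge\frac12$ on this support, the trajectory reaches, within $O$, a point outside $\operatorname{supp}\mu$. Near that point $m\ge0$, hence also near the starting point. The region $t_1>1$ is symmetric. Thus $m\ge0$ on $O$.

It follows that $\nu'=\tilde\nu-\nu^o$ has mass $|\tilde\nu|(\Omega)-|\nu^o|(\Omega)=|\nu^s|(\Omega)$. It also has the same divergence as $\nu^s$. The test function $(t_1,0)$ shows that $\nu'_{11}(\Omega)=|\nu'|(\Omega)$, so all other entries of $\nu'$ vanish. Finally, $\nu'_{11}-\nu^s_{11}$ has compact support and zero $t_1$-derivative, so it vanishes as well. Hence $\tilde\nu=\nu$.

The flow $\nu$ gives positive mass to $[0,1]\times\operatorname{supp}\pi$. In Step 1 this set is a segment. In Step 2 its dimension is at most $d(p)$ by (22). Equality follows from Theorem 1.1 if $p>4/3$, and from the fact that the set contains a segment if $p=4/3$. ∎
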